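# Optimal batch losses for learning reject option classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the risk-coverage curve (AuRC) depends on the ranks of all inputs, while the losses used to learn uncertainty scores look at a few examples at a time. The SELE loss of Franc, Prusa and Voracek looks at two. It was proposed as a factor-2 approximation of the AuRC, a claim later refuted. We determine what an arbitrary loss on $k$ examples can achieve. We ask that, in every hypothesis space, each minimizer of the expected loss have AuRC at most $\rho\cdot\mathrm{OPT}+\delta$. We prove that $\delta=0$ is impossible for all $k$ and $\rho$, and we find the best $\delta$ for every fixed $\rho$ up to powers of $\ln k$. It is $k^{-2\rho}$ when the classifier and the score are learned jointly. When the classifier is fixed, it is $k^{-2}$ at $\rho=1$, drops to $k^{-4}$ as soon as $\rho>1$, stays there until $\rho=2$, and is $k^{-2\rho}$ afterwards. The AuRC of a mini-batch attains only $k^{-\rho}$. The lower bounds assume neither convexity nor continuity of the loss.

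## 1 Introduction

A classifier that may abstain needs an uncertainty score to decide when to do so. The score is usually judged by the AuRC, that is, by the selective risk averaged over all coverages. The AuRC is awkward as a training objective because the weight of each error depends on its rank among all inputs.

Franc, Prusa and Voracek (2021) therefore replace it by the SELE loss, an average over pairs of examples. One of their arguments is the bound $\mathrm{SELE}\le\mathrm{AuRC}\le2\cdot\mathrm{SELE}$. It would imply that minimizing SELE over any hypothesis space loses at most a factor of two. Zhou et al. (2025) found the second inequality to be false. Indeed, if the only error among $n$ examples has the lowest score, the ratio is the harmonic number $H_n$. Later methods train on the AuRC of a mini-batch instead (Zhou et al., 2025; Luo et al., 2026).

A counterexample for one loss leaves open whether another pairwise loss, or a loss on larger batches, has the desired guarantee. This article answers the question for all losses computed from the scores and prediction errors of $k$ examples. Our contributions are:

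1. We prove lower bounds on the additive error $\delta$ that must accompany a factor $\rho$. They rule out a purely multiplicative guarantee for every batch size. They hold even if the expected loss is only required to put hypotheses in roughly the right order, with no condition on its values.
2. We construct a loss with $\delta\le2(8/k^2)^\rho$ for all $\rho\ge1$ at once. Its exponent is twice that of the mini-batch AuRC, and it is optimal for joint learning of the classifier and the score.
3. We show that the two-stage scenario of Franc et al., where the classifier is fixed, is strictly easier exactly when $1<\rho<2$. In this range the optimal exponent is 4. It is attained by a loss whose expectation resembles a high negative power of the AuRC.

Section 2 defines the guarantees and states the lower bounds. Section 3 gives the matching losses. Section 4 discusses related works and Section 5 concludes. The theorems are proved in the Appendix.

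## 2 Batch Losses and Their Limits

Let $(x,y)$ be drawn from a distribution $p$, let $h$ be a classifier and let $s$ be a real-valued uncertainty score. We write $z=\ell(y,h(x))$ for the prediction loss and assume $z\in[0,1]$. The *rank* of $x$ is
$$U=\mathbb P_{x'}[s(x')<s(x)]+\theta\,\mathbb P_{x'}[s(x')=s(x)],$$
where $x'\sim p$ and $\theta$ is an independent uniform variable on $[0,1]$. The rank is uniform on $[0,1]$. Accepting when $U\le\omega$ is the randomized threshold rule with coverage $\omega$.

We call $f(u)=\mathbb E[z\mid U=u]$ the *profile* of $(h,s)$. The selective risk at coverage $\omega$ is $R(\omega)=\omega^{-1}\int_0^\omega f$. The population values of the AuRC and of SELE are
$$A(f)=\int_0^1R(\omega)\,d\omega=\int_0^1f(u)\ln\frac1u\,du,\qquad S(f)=\int_0^1f(u)(1-u)\,du.$$
We also write $A(h,s)$ for $A(f)$.

**Definition 1.** A *loss of order $k$* is a measurable function $\Psi\colon(\mathbb R\times[0,1])^k\to\mathbb R$. Its *risk* is
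$$L(h,s)=\mathbb E\,\Psi\big((s(x_1),z_1),\dots,(s(x_k),z_k)\big),$$
where the $k$ examples are i.i.d. and the expectation is assumed to exist.

The loss regression of Franc et al. has order 1. SELE and its logistic proxy have order 2. The AuRC of a mini-batch of size $k$ has order $k$. Throughout, $k\ge2$ and $\rho\ge1$, and $c_\rho,C_\rho$ denote positive constants that depend only on $\rho$.

### 2.1 Approximation of the value

The first guarantee has the form claimed for SELE, with an additive term allowed.

**Problem 1 (Value approximation).** Find $\Psi$ such that for all $p,h,s$,
$$L(h,s)\le A(h,s)\le\rho\,L(h,s)+\delta.$$

**Theorem 1.** *If a loss of order $k$ with values in $[-B,B]$, $B\ge1$, solves Problem 1, then*
$$\delta\ge c_\rho\,\big(k\ln^4(Bk)\big)^{-\rho}.$$

### 2.2 Guarantees for the minimizer

For learning, the value of the risk is irrelevant. Only the order in which it puts hypotheses matters.

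**Problem 2 (Joint learning).** Find $\Psi$ such that for all $p$, $(h,s)$ and $(h',s')$,
$$L(h,s)\le L(h',s')\ \Longrightarrow\ A(h,s)\le\rho\,A(h',s')+\delta.\tag{1}$$

**Problem 3 (Two-stage learning).** Find $\Psi$ such that (1) holds whenever $h=h'$.

Condition (1) holds if and only if, in every hypothesis space, every minimizer of $L$ has AuRC at most $\rho\cdot\mathrm{OPT}+\delta$. Here OPT is the infimum of the AuRC over the space. A solution of Problem 1 solves Problem 2, and a solution of Problem 2 solves Problem 3, with the same $(\rho,\delta)$.

**Theorem 2.** *Let $\Psi$ be any loss of order $k$.*

*(a) If $\Psi$ solves Problem 2, then $\delta\ge c_\rho\,k^{-2\rho}(\ln k)^{-2\rho-2}$.*

*(b) If $\Psi$ solves Problem 3, then $\delta\ge c_\rho\min\{k^{-4},\ k^{-2\rho}(\ln k)^{-2\rho-2}\}$.*

In particular, no loss of any order has $\delta=0$, however large $\rho$ is.

The hard instances place errors of mass $a$ behind correct predictions of mass $u$, which costs about $a\ln\frac1{u+a}$. The risk is a polynomial of degree $k$ in $u$, so one expects it to confuse $u=0$ with $u=k^{-2}$. This confusion costs more than a factor $\rho$ once $a<k^{-2\rho}$. The difficulty is that (1) lets $L$ be an arbitrarily steep or flat function of the AuRC. Section 3.2 shows that this freedom can really be exploited. The next theorem shows that it gives nothing at $\rho=1$.

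**Theorem 3.** *If a loss of order $k$ solves Problem 3 with $\rho=1$, then $\delta\ge c/k^2$ for an absolute constant $c>0$.*

The bounds for Problem 3 need only a binary task with the 0/1-loss, a finitely supported distribution in the plane, its Bayes classifier, and two linear scores (see Appendix A).

### 2.3 Summary

Together with Theorems 4 and 5 below, these bounds give the best $\delta$ for each fixed $\rho$. The entries $k^{-2}$ in the first column are tight up to constants. The others are tight up to powers of $\ln k$.

| Guarantee | $\rho=1$ | $1<\rho\le2$ | $\rho\ge2$ |
|---|---|---|---|
| Problem 1, $\Psi$ with values in $[-1,1]$ | $k^{-1}$ | $k^{-\rho}$ | $k^{-\rho}$ |
| Problems 1 and 2, any $\Psi$ | $k^{-2}$ | $k^{-2\rho}$ | $k^{-2\rho}$ |
| Problem 3, any $\Psi$ | $k^{-2}$ | $k^{-4}$ | $k^{-2\rho}$ |

For example, the factor 2 proposed for SELE can be had with additive error $\delta$ at batch size $\delta^{-1/4+o(1)}$, and no smaller exponent is possible.

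## 3 Constructing the optimal losses

### 3.1 Weighted area under the risk-coverage curve

Let $Q$ be a polynomial with $Q(0)=1$ and $0\le Q\le1$ on $[0,1]$. Define
$$W_Q(f)=\int_0^1R(\omega)\big(1-Q(\omega)\big)\,d\omega=\int_0^1f(u)\,w_Q(u)\,du,\qquad w_Q(u)=\int_u^1\frac{1-Q(v)}v\,dv.$$
The weight $w_Q$ is a polynomial of the same degree as $Q$. A good $Q$ falls from 1 to nearly 0 as fast as its degree allows. We use the Fejér kernel $K_m$, the polynomial of degree $m-1$ given by $K_m(\sin^2\alpha)=\big(\frac{\sin m\alpha}{m\sin\alpha}\big)^2$. It satisfies
$$K_m(0)=1,\qquad 0\le K_m(v)\le\min\Big\{1,\frac1{m^2v}\Big\}\quad\text{for }0<v\le1.\tag{2}$$

**Theorem 4.** *In both cases below, $W_Q$ is the risk of a loss of order $k$ that solves Problem 1 for all $\rho\ge1$ simultaneously.*

*(a) For $Q(v)=(1-v)^{k-1}$ one can take $\delta=2(4/k)^\rho$. The loss is the empirical AuRC of the batch minus $k^{-2}\sum_iz_i$, and its values lie in $[0,1]$.*

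*(b) For $Q=K_{\lceil k/2\rceil}^2$ one can take $\delta=2(8/k^2)^\rho$.*

Franc et al. show that the conditional risk, used as a score, minimizes $R(\omega)$ for all $\omega$ at once. If $Q\not\equiv1$, then $1-Q>0$ almost everywhere, so a minimizer of $W_Q$ over all scores has the optimal risk-coverage curve. The better exponent in (b) has a price: by Theorem 1, any loss attaining it in Problem 1 takes values of magnitude $\exp(\Omega(k^{1/4}))$.

**Example 1 (SELE).** Case (a) with $k=2$ gives $W_Q=S$. Since $\ln\frac1u\le(1-u)(1+\ln\frac1u)$, we have $\ln\frac1u-\rho(1-u)\le(1-\rho+\ln\frac1u)_+$. Integration gives a valid form of the SELE bound:
$$S\le A\le\rho S+e^{1-\rho}.$$

**Example 2 (Mini-batch AuRC).** The exponent in (a) cannot be improved for that loss, even in Problem 3, where the subtracted term plays no role. Put $H=H_{k-1}=w_Q(0)$ and $a=e^{-\rho H}\ge(ek)^{-\rho}$. Let the errors have total mass $b$. The score $s'$ places them at the ranks $[\frac12,\frac12+b]$. The score $s$ places mass $a$ at the lowest ranks and the rest at the highest. Then
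$$W_Q(s')\ge(1-2^{1-k})A(s'),\qquad W_Q(s)\le aH+b^2.$$
For large $k$, some $b\in[aH,4aH]$ makes the two right-hand sides equal, and then $W_Q(s)\le W_Q(s')$. But $A(s)\ge a\ln(e/a)=a+\rho aH$, while $A(s')=aH+o(a)$. Hence $\delta\ge(1-o(1))(ek)^{-\rho}$.

### 3.2 A better loss for a fixed classifier

**Theorem 5.** *For every $\rho>1$ there is a loss of order $k$ that solves Problem 3 with $\delta\le C_\rho\,k^{-4}(\ln k)^{72}$.*

The construction uses the errors as landmarks for one another. The ratio $A/S$ is essentially an average of logarithms of the ranks of errors. So $e^{-A/S}$ is essentially a geometric mean of their quantiles, and quantiles are captured by order statistics of very few errors. This expresses $A^{-j}$, for a large $j$, as approximately $\Phi/S^D$, where $\Phi$ is a risk of polylogarithmic order.

It remains to replace $1/S$ by a polynomial. The mean loss $\mu=\int f$ does not depend on the score, so we may multiply the risk by any power of $\mu$. Since $\mu^2/2\le S\le\mu$, the ratio $S/\mu$ is at least of order $\sqrt\delta$ whenever $S\ge\delta$. Inverting it takes degree about $\delta^{-1/4}$.

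## 4 Related Works

The reject option goes back to Chow (1970), and the AuRC to Geifman et al. (2019). SELE is due to Franc and Prusa (2019) and Franc et al. (2021). Its population value is the generalized area of Traub et al. (2024).

The closest work is Zhou et al. (2025). They derive the logarithmic weight in $A(f)$, refute the factor-2 bound, and analyze the bias of particular batch estimators. Mini-batch versions of other non-decomposable objectives are analyzed by Kar et al. (2014) and Levy et al. (2020). We know of no earlier lower bound for the AuRC that covers all losses of a given order.

Casalaina-Martin et al. (2017) study losses on several observations. They use the fact, which we also use, that the risk of such a loss is a polynomial in the distribution. Their losses take a reported value as an argument, and their impossibility results concern exact elicitation of a statistic.

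Polynomials of degree $k$ approximate $u\ln u$ on $[0,1]$ with best error of order $k^{-2}$, whereas the plug-in rule has bias of order $k^{-1}$. This classical fact underlies optimal entropy estimation (Jiao et al., 2015; Wu and Yang, 2016). Problem 1 with $\rho=1$ is essentially an instance of it. What is new here is the trade-off for $\rho>1$, the lower bounds under the order condition (1), and Theorem 5.

Three devices in the proofs have known antecedents. The damping factor in Theorem 2 is a fast decreasing polynomial in the sense of Ivanov and Totik (1990). Lemma 1 locates the maximum of a weighted polynomial, as in Mhaskar and Saff (1985). Passing through a rational approximation in Theorem 5 is in the spirit of Newman (1964) and Beigel et al. (1995).

## 5 Conclusions

The factor-2 guarantee of SELE cannot be restored by changing the loss, enlarging the constant or using larger batches. An additive term is unavoidable, and we have determined its exponent for every factor. Fixing the classifier improves the exponent precisely for factors strictly between 1 and 2.

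Several questions remain. Firstly, our results concern the expected loss. The losses of Theorems 4(b) and 5 are not convex and their variance is not controlled, so we do not propose them as practical algorithms. Secondly, the lower bounds do not cover objectives that see the inputs directly or optimize auxiliary variables, such as a running estimate of the score distribution. Thirdly, we have not optimized the logarithmic factors.

## Appendix A. Proofs of theorems from Section 2

We use three classical inequalities for a real polynomial $P$ of degree at most $n$ (Borwein and Erdélyi, 1995, Section 5.1).

- **Markov.** If $P$ maps an interval of length $l$ into an interval of length $M$, it is Lipschitz there with constant $n^2M/l$.
- **Bernstein.** If $|P|\le M$ on $[-1,1]$, then $|P'(t)|\le nM/\sqrt{1-t^2}$ for $|t|<1$.
- **Chebyshev.** If $|P|\le M$ on an interval of length $l$, then within distance $t$ of it $|P|\le M\,T_n(1+2t/l)\le M\exp(2n\sqrt{t/l})$. Here $T_n$ is the Chebyshev polynomial.

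Both $A$ and $L$ depend only on the law $q$ of $(s(x),z)$. We use laws on $\{1,\dots,5\}\times\{0,1\}$, for which $L(q)$ is a polynomial of degree at most $k$ in the probabilities. Condition (1) gives
$$A(q)>\rho A(q')+\delta\ \Longrightarrow\ L(q)>L(q').\tag{3}$$

In Problem 2 this holds for all $q,q'$. Indeed, let $x=(s,z,s',z')$ have law $q\otimes q'$, let $y=0$, and let $h(x)=z$ and $h'(x)=z'$, with the 0/1-loss.

In Problem 3 it holds whenever $q$ and $q'$ have the same mean loss. Indeed, draw $z$, then draw $x_1$ and $x_2$ from the conditional laws of the score under $q$ and $q'$. Put $y=z$, $h\equiv0$, $s(x)=x_1$ and $s'(x)=x_2$.

In the latter construction we may also multiply $y$ by an independent fair bit. This makes $h$ a Bayes classifier, halves every AuRC and keeps $L$ polynomial in $q$. The bounds below then change only by a factor of two.

Theorems 1 and 2 use the following laws. Fix $0<b\le\frac1{16}$ and $\zeta\in\{0,1\}$. For $(u,a)\in[0,\frac12]\times[0,b]$, take

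| score | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| probability | $u$ | $a$ | $1-b-u$ | $b-a$ |
| loss $z$ | 0 | 1 | 0 | $\zeta$ |

For $\zeta=1$ all these laws have mean loss $b$. Their AuRC is
$$A(u,a)=\int_u^{u+a}\ln\frac1v\,dv+\zeta\int_{1-b+a}^1\ln\frac1v\,dv,$$
and therefore
$$A(u,a)\ge\frac a2,\qquad A(0,a)\ge a\ln\frac ea,\qquad A(u,0)\le\zeta b^2,\qquad A(u,a)\le a\ln\frac1u+\zeta b^2\quad(u>0).\tag{4}$$

### A.1 Proof of Theorem 1

Let $0<a\le\frac1{16}$ and suppose $\delta\le a$. Take $\zeta=0$ and $b=a$, and regard the risk as a polynomial $L(u)$. By (4) and Problem 1,
$$L(0)\ge\frac a\rho\ln\frac1a,\qquad -a\le L(u)\le a\ln\frac1u.$$

The law has the form $q_0+u\Delta$, where $q_0$ is a probability vector and $\|\Delta\|_1=2$. Hence the coefficient of $u^j$ in $L$ has modulus at most $B\binom kj2^j\le B(2k)^j/j!$. Let $P$ be the truncation of $L$ to degree $d=\lceil\log_2(2B/a)\rceil$. On $[0,\frac1{2k}]$,
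$$|L-P|\le B\sum_{j>d}\frac1{j!}\le2^{1-d}B\le a.$$

Put $u_0=1/(16kd^4)$. Then $|P|\le a\ln(e/u_0)$ on $[u_0,\frac1{2k}]$, an interval of length at least $\frac1{4k}$. By Chebyshev's inequality,
$$\frac a\rho\ln\frac1a\le L(0)=P(0)\le e^{1/d}a\ln(16ekd^4).$$
Since $d\ge\ln\frac1a$, we have $e^{-1/d}\ln\frac1a\ge\ln\frac1a-1$. Thus $a\ge e^{-1}(16ekd^4)^{-\rho}$.

Now take $a=c\,(k\ln^4(Bk))^{-\rho}$ with $c$ small. Then $d\le C_\rho\ln\frac1c\,\ln(Bk)$, and the last inequality gives $c\ge(C'_\rho\ln\frac1c)^{-4\rho}$. This fails for a sufficiently small $c=c_\rho$, so $\delta>a$ for that choice. ∎

### A.2 Proof of Theorem 2

Increasing $\delta$ preserves (1), so it suffices to treat $\delta>0$. Use the laws above with $b\le16^{-\rho}$, taking $\zeta=0$ in part (a) and $\zeta=1$ in part (b). Then (3) applies to any two of them. Put $\delta'=\delta+\rho\zeta b^2$ and $a_0=3\delta'$. We show that
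$$\delta'\ge c_\rho\min\big\{b\,k^{-2},\ k^{-2\rho}(\ln k)^{-2\rho-2}\big\}.\tag{5}$$
This is clear if $a_0>b$, so assume $a_0\le b$.

**Step 1: normalization.** For $a\ge a_0$, (4) gives $A(u,a)>\delta'\ge\rho A(u',0)+\delta$. Hence
$$L(u,a)>L(u',0)\qquad\text{for all }u,u'\text{ and all }a\ge a_0.\tag{6}$$
So the minimum of $L$ over the rectangle is attained at a point $(u_-,a_-)$ with $a_-<a_0$. Let
$$M(t)=\max\{L(u,a):0\le u\le\tfrac12,\ 0\le a\le\min(t,b)\}.$$
By (6), $M(a_0)$ exceeds the minimum. After an increasing affine change of $L$, we may assume $L(u_-,a_-)=0$ and $M(a_0)=1$.

**Step 2: the risk grows slowly in $a$.** Put
$$\eta=\frac1{\ln(ek)},\qquad\beta=\frac1{2\rho(1+\eta)}\in\Big[\frac1{4\rho},\frac12\Big).$$
Let $t\in[a_0,b]$ and $a\le\min\{(1+\eta)t,b\}$. Note that $t^{2\beta}\le\frac14$. For $u\in[t^{2\beta},\frac12]$, (4) gives
$$\rho A(u,a)+\delta\le t\ln\frac1t+\delta'<t\ln\frac et\le A(0,t).$$
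By (3), $0\le L(u,a)\le M(t)$ for these $u$. Chebyshev's inequality in the variable $u$ extends the bound to $[0,t^{2\beta}]$, and we obtain
$$M((1+\eta)t)\le M(t)\exp(4kt^\beta).$$
For a given $a\le b$, apply this at every level $t=(1+\eta)^ia_0$ below $a$. The exponents form a geometric series, and $1-(1+\eta)^{-\beta}\ge\beta\eta/4\ge\eta/(16\rho)$. Hence on the whole rectangle
$$0\le L(u,a)\le\exp\big((a/a_1)^\beta\big),\qquad a_1=\Big(\frac\eta{64\rho k}\Big)^{1/\beta}.\tag{7}$$
Since $(64\rho k/\eta)^\eta\le C_\rho$, we have $a_1\ge c_\rho(k\ln k)^{-2\rho}$.

**Step 3: damping.** Define
$$V(a)=\prod_{i\ge0:\ 4^ia_1\le b}K_{m_i}(a/b)^{2^{i+1}},\qquad m_i=\Big\lceil2^{1-i}\sqrt{b/a_1}\Big\rceil,$$
where an empty product equals 1. Then $V(0)=1$ and $0\le V\le1$ on $[0,b]$. If $a\le b$ and $4^ia_1\le a\le4^{i+1}a_1$, then $K_{m_i}(a/b)\le\frac14$ by (2). So
$$V(a)\le\exp(-2^{i+1})\le\exp\big(-\sqrt{a/a_1}\big).$$
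Together with (7) and $\beta<\frac12$, this shows $0\le L(u,a)V(a)\le e$ on the rectangle.

There are at most $C_\rho\ln k$ factors in $V$, each of degree at most $4\sqrt{b/a_1}$. Thus $n=k+\deg V$ satisfies
$$\frac{n^2}b\le C_\rho\Big(\frac{k^2}b+\frac{\ln^2k}{a_1}\Big).\tag{8}$$

Fix $u$. By Markov's inequality on $[0,b]$, the product $LV$ varies by at most $e\,a_0n^2/b$ over $a\in[0,a_0]$, and $1-V\le a_0n^2/b$ there. Also $0\le L\le1$ there. Writing $L=LV+L(1-V)$, we see that $L(u,\cdot)$ varies over $[0,a_0]$ by at most $\gamma=4a_0n^2/b$.

**Step 4: conclusion.** Choose $(u_+,a_+)$ with $a_+\le a_0$ and $L(u_+,a_+)=1$. By Step 3 and (6),
$$1\le L(u_+,0)+\gamma<L(u_-,a_0)+\gamma\le L(u_-,a_-)+2\gamma=2\gamma.$$
So $a_0>b/(8n^2)$, and (8) yields (5).

For part (a), take $b=16^{-\rho}$ and note that $\delta'=\delta$. For part (b), there is nothing to prove if $\sqrt\delta>16^{-\rho}$. Otherwise take $b=\sqrt\delta$. Then (5) reads
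$$(1+\rho)\delta\ge c_\rho\min\big\{\sqrt\delta\,k^{-2},\ k^{-2\rho}(\ln k)^{-2\rho-2}\big\},$$
which gives the claim. ∎

### A.3 Proof of Theorem 3

The following lemma finds a window in which the risk is roughly linear in the AuRC.

**Lemma 1.** *Let $\chi\not\equiv0$ be a polynomial of degree at most $k$. There is $t_0$ with $|t_0|\le0.93$ and $\chi(t_0)\ne0$ such that $\frac12\le\chi(t)/\chi(t_0)\le2$ whenever $|t-t_0|\le\frac1{100k}$.*

*Proof.* Let $\psi(t)=\chi(t)(1-t^2)^k$, and let $t_0$ maximize $|\psi|$ on $[-1,1]$. Let $M$ be the maximum of $|\chi|$ on $[-\frac12,\frac12]$. By Chebyshev's inequality, $|\chi|\le5^kM$ on $[-1,1]$. Hence
$$(3/4)^kM\le|\psi(t_0)|\le5^kM(1-t_0^2)^k,$$
which gives $|t_0|\le0.93$.

For $|t|\le0.95$, Bernstein's inequality gives $|\psi'(t)|\le10k|\psi(t_0)|$, and the logarithmic derivative of $(1-t^2)^k$ has modulus at most $20k$. In the window, therefore, $\psi(t)/\psi(t_0)\in[0.9,1]$, and $(1-t^2)^k$ is within a factor $e^{0.2}$ of its value at $t_0$. ∎

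*Proof of Theorem 3.* Let $a=c/k^2$ with a small absolute constant $c$, and suppose $\delta<a$. For $u\in[0,\frac14]$ and $t\in[-1,1]$, consider the law

| score | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| probability | $u$ | $a$ | $\frac12-a-u$ | $\frac14$ | $\frac14$ |
| conditional probability of $z=1$ | 0 | 1 | 0 | $\frac{1+t}2$ | $\frac{1-t}2$ |

All these laws have mean loss $a+\frac14$. Their AuRC is $A(u,t)=A(0,0)+\kappa t-G(u)$, where
$$\kappa=\frac12\Big(\int_{1/2}^{3/4}\ln\frac1v\,dv-\int_{3/4}^1\ln\frac1v\,dv\Big)>0,\qquad G(u)=\int_0^a\ln\Big(1+\frac uv\Big)dv.$$
For $u>0$ the last integral equals $a\ln(1+u/a)+u\ln(1+a/u)$, so
$$\ln(1+u/a)\le G(u)/a\le1+\ln(1+u/a).\tag{9}$$

Let $\varphi(t)=L(0,t)$. For small $c$ we have $2\kappa>\delta$, so $\varphi$ is not constant by (3). Apply Lemma 1 to $\varphi'$. By (9), $G(u)+a\le3\sqrt a=3\sqrt c/k$. So for small $c$, both points $t_0-(G(u)\pm a)/\kappa$ lie in the window. At these points $A(0,\cdot)$ equals $A(u,t_0)\mp a$, and (3) gives
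$$\varphi\Big(t_0-\frac{G(u)+a}\kappa\Big)<L(u,t_0)<\varphi\Big(t_0-\frac{G(u)-a}\kappa\Big).\tag{10}$$
Taking $u=0$ shows that $\varphi'$, whose sign is constant in the window, is positive there. Define
$$P(u)=\frac{\kappa\,(\varphi(t_0)-L(u,t_0))}{a\,\varphi'(t_0)}.$$
This polynomial has degree at most $k$, and $P(0)=0$. By (9), (10) and Lemma 1,
$$P(20a)\ge\frac{\ln21-1}2\ge1,\qquad|P(u)|\le4+2\ln\Big(1+\frac ua\Big)\le4+2\ln\frac1c+2k^2u.$$

By (2), the product $PK_k$ has modulus at most $6+2\ln\frac1c$ on $[0,\frac14]$. Its degree is at most $2k$ and it vanishes at 0. Its value at $20a$ is at least $\frac12$, because Markov's inequality gives $K_k(20a)\ge1-20c$. Markov's inequality for $PK_k$ now yields
$$\frac12\le20a\cdot32k^2\Big(6+2\ln\frac1c\Big)=640\,c\Big(6+2\ln\frac1c\Big),$$
which is false for small $c$. ∎

## Appendix B. Proofs of theorems from Section 3

Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and let $\pi$ be the permutation that sorts them. A *rank statistic of order $k$* is a functional
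$$\Phi(f)=\mathbb E\,\psi_\pi\big(f(U_1),\dots,f(U_k)\big),$$
where each function $\psi_\pi$ is affine in each argument separately. It is defined for every bounded measurable $f$.

**Lemma 2.**

*(i) A rank statistic of order $k$, evaluated at the profile, is the risk of a loss of order $k$.*

*(ii) Rank statistics of order $k$ also have every larger order. They are closed under linear combinations and under the substitution $f\mapsto f+\tau$ for a constant $\tau$. Under products, orders add.*

*(iii) Suppose that, for each ordering of $u_1,\dots,u_J$, the function $w(u_1,\dots,u_J)$ is a polynomial of degree at most $d$. Then $\int_{[0,1]^J}w(u)\prod_lf(u_l)\,du$ is a rank statistic of order $J+d$.*

*Proof.* (i) Let $\Psi$ be the average of $\psi_\pi(z_1,\dots,z_k)$ over all permutations $\pi$ that sort the scores. Given the examples, the permutation that sorts their ranks is almost surely uniform among these. Given the ranks, the $z_i$ are independent with means $f(U_i)$. Since $\psi_\pi$ is affine in each argument, $\mathbb E\Psi=\Phi(f)$.

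(ii) For products, use disjoint sets of variables. The other claims are immediate.

(iii) A monomial $u_{l_1}\cdots u_{l_r}$ is the probability that $U_{J+i}<u_{l_i}$ for all $i\le r$. ∎

In particular, $\mu(f)=\int f$ has order 1 and $S$ has order 2.

### B.1 Proof of Theorem 4

In both cases $\deg Q\le k-1$, so $W_Q$ is the risk of a loss of order $k$ by Lemma 2. In both cases also $Q(v)\le(\sigma/v)^2$ for some $\sigma\le1$. In (a) take $\sigma=\frac1{k-1}\le\frac2k$, using $e^{-t}\le t^{-2}$. In (b) take $\sigma=\lceil k/2\rceil^{-2}\le4/k^2$, using (2). Clearly $0\le W_Q\le A$. It remains to show $A-\rho W_Q\le2(2\sigma)^\rho$.

Write $t=\ln\frac1u$. Then
$$w_Q(u)\ge w_0(t):=\int_0^t(1-\sigma^2e^{2r})_+\,dr.$$
The function $w_0$ is concave and vanishes at 0. For $t\ge\ln\frac1\sigma$ it equals $\Lambda=\ln\frac1\sigma-\frac{1-\sigma^2}2$. Note that $\sigma\le e^{-\Lambda}\le2\sigma$.

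If $\rho\Lambda\ge\ln\frac1\sigma$, then $w_0(\rho\Lambda)=\Lambda$, and concavity gives $\rho w_0(t)\ge\min\{t,\rho\Lambda\}$. Hence
$$A-\rho W_Q\le\int_0^1\Big(\ln\frac1u-\rho\Lambda\Big)_+du=e^{-\rho\Lambda}.$$
Otherwise $\sigma<e^{-\rho\Lambda}$, and
$$A-\rho W_Q\le A-W_Q\le\int_0^1Q\le2\sigma\le2e^{-\rho\Lambda}.$$
Either way, $A-\rho W_Q\le2(2\sigma)^\rho$.

Finally, we identify the loss in (a). Sort the batch by score, averaging over the ways to break ties. The empirical AuRC minus $k^{-2}\sum_iz_i$ equals
$$\frac1k\sum_{i=1}^{k-1}\frac1i\sum_{j\le i}z_{\pi(j)}=\frac1k\sum_{j=1}^k(H_{k-1}-H_{j-1})\,z_{\pi(j)}\in[0,1],$$
with $H_0=0$. An example of rank $u$ has position $j$ with $j-1\sim\mathrm{Bin}(k-1,u)$. So the risk is $\int fw$, where $w(u)=H_{k-1}-\mathbb EH_{\mathrm{Bin}(k-1,u)}$. Now $w(1)=0$ and
$$w'(u)=-(k-1)\,\mathbb E\frac1{1+\mathrm{Bin}(k-2,u)}=-\frac{1-(1-u)^{k-1}}u,$$
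so $w=w_Q$. ∎

### B.2 Proof of Theorem 5

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. For all sufficiently small $\tau>0$ there are integers $j\ge\ln^4\frac1\tau$ and $D\ge1$, and a rank statistic $\Phi$, such that*
$$e^{-\varepsilon j}\le A(f)^j\,\frac{\Phi(f)}{S(f)^D}\le e^{\varepsilon j}\qquad\text{for all measurable }f\colon[0,1]\to[\tau,2].$$
*Both $D$ and the order of $\Phi$ are $O(\ln^{12}\frac1\tau)$.*

*Proof.* Put $n=\lceil\ln^2\frac1\tau\rceil$. All asymptotic notation refers to $\tau\to0$ with $\varepsilon$ fixed, and is uniform in $f$.

**Step 1: quantiles.** Let $\nu$ be the probability measure with density $(1-u)f(u)/S$, and let $q$ be its quantile function. Since $S\ge\tau/2$, the density is at most $4/\tau$, so $q(t)\ge\tau t/4$.

Let $g(u)=\frac{\ln(1/u)}{1-u}$, with $g(1)=1$. This is the mean of $1/v$ over $[u,1]$. So $g$ is decreasing, and $1\le g(u)=\ln\frac1u+ug(u)\le\ln\frac eu$. Hence $g(q(t))\le\ln\frac{4e}{\tau t}$, and
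$$\bar g:=\frac AS=\int_0^1g(q(t))\,dt\qquad\text{satisfies}\qquad1\le\bar g=O(\sqrt n).$$
Put $\gamma_i=g(q(i/n))$ for $1\le i\le n$. All the $\gamma_i$ are $O(\sqrt n)$, and so is $n\int_0^{1/n}g(q(t))\,dt$. Comparing the integral of a decreasing function with its Riemann sums gives
$$\sum_{i=1}^n\gamma_i=n\bar g+O(\sqrt n).\tag{11}$$

**Step 2: order statistics.** The function $e^{-g(u)}/u=e^{-ug(u)}$ extends to a positive continuous function on $[0,1]$. By the Weierstrass theorem there is a polynomial $P$, depending only on $\varepsilon$, which is positive on $(0,1]$ and satisfies $|\ln P+g|\le\varepsilon/4$ there.

Draw $J=n^3$ independent points from $\nu$. For $2\le i\le n-1$, let $X_i$ be the $(in^2)$-th smallest, and put $M_i=\mathbb EP(X_i)$. By Hoeffding's inequality,
$$q\Big(\frac{i-1}n\Big)\le X_i\le q\Big(\frac{i+1}n\Big)$$
except with probability at most $2e^{-2n}$. This probability is $o(e^{-\gamma_1})$, and $0<e^{-g}\le1$. Therefore, uniformly in $i$,
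$$\gamma_{i+1}-\frac\varepsilon4-o(1)\le-\ln M_i\le\gamma_{i-1}+\frac\varepsilon4+o(1).$$
Put $\lambda=-\sum_{i=2}^{n-1}\ln M_i$. By (11), $|\lambda-n\bar g|\le\varepsilon n/3$ for small $\tau$. As $\bar g\ge1$, it follows that
$$\Big|\ln\frac\lambda{n\bar g}\Big|\le\frac\varepsilon2,\qquad1\le\lambda=O(n^{3/2}).\tag{12}$$

Writing $u_{(r)}$ for the $r$-th smallest coordinate, we have
$$S^JM_i=\int_{[0,1]^J}P(u_{(in^2)})\prod_l(1-u_l)f(u_l)\,du.$$
By Lemma 2 this is a rank statistic of order $2J+\deg P$. With $J'=(n-2)J$, the product
$$N=\prod_{i=2}^{n-1}S^JM_i=S^{J'}e^{-\lambda}$$
is therefore a rank statistic of order $O(n^4)$.

**Step 3: from $e^{-\lambda}$ to $\lambda^{-j}$.** Put $j=n^2$ and $Z=\sum_{t=1}^jt^je^{-t\lambda}$. Over real $t>0$, the summand has maximum $(j/(e\lambda))^j$, attained at $t=j/\lambda\le j$. The term with $t=\lceil j/\lambda\rceil$ is at least $e^{-\lambda}$ times this maximum. Since $\lambda+\ln j=o(j)$,
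$$Z=\Big(\frac j{e\lambda}\Big)^je^{o(j)}.$$
Define
$$\Phi=\Big(\frac{en}j\Big)^j\sum_{t=1}^jt^jN^tS^{(j-t)J'},\qquad D=j(J'+1).$$
By Lemma 2, $\Phi$ is a rank statistic of order $O(n^6)$. Also $D=O(n^6)$. Finally,
$$A^j\frac\Phi{S^D}=\bar g^{\,j}\Big(\frac{en}j\Big)^jZ=\Big(\frac{n\bar g}\lambda\Big)^je^{o(j)},$$
and (12) completes the proof. ∎

*Proof of Theorem 5.* Fix $\varepsilon\in(0,1)$ with $e^{3\varepsilon}\le\rho$. For small $\tau$, take $j,D,\Phi$ from Lemma 3. We may assume $e^{\varepsilon j}\ge2$.

Given a profile $f$ with mean $\mu$, put
$$\tilde f=f+\tau,\qquad\tilde\mu=\mu+\tau,\qquad\xi=S(\tilde f)/\tilde\mu.$$
Since $0\le f\le1$, we have $S(f)\ge\int_{1-\mu}^1(1-u)\,du=\mu^2/2$. Hence
$$S(\tilde f)\ge\frac{\mu^2+\tau}2\ge\frac{(\mu+\sqrt\tau)^2}4\ge\frac{\sqrt\tau\,\tilde\mu}4,$$
so $\sqrt\tau/4\le\xi\le1$. Let $m=\lceil\sqrt{8D}\,\tau^{-1/4}\rceil$. By (2), $K_m(\xi)\le\frac1{2D}$, and thus
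$$\tfrac12\le(1-K_m(\xi))^D\le1.\tag{13}$$

Define
$$L(f)=-\,\Phi(\tilde f)\,\Big(\tilde\mu^{\,m-2}\,\frac{1-K_m(\xi)}\xi\Big)^D.$$
The quotient $(1-K_m(\xi))/\xi$ is a polynomial of degree $m-2$ in $\xi$. So the bracket is a homogeneous polynomial of degree $m-2$ in $S(\tilde f)$ and $\tilde\mu$. By Lemma 2, $L$ is the risk of a loss of order
$$O\big(\ln^{12}\tfrac1\tau\big)+2mD=O\big(\tau^{-1/4}\ln^{18}\tfrac1\tau\big).$$

We have
$$-L(f)=\tilde\mu^{(m-1)D}\,\frac{\Phi(\tilde f)}{S(\tilde f)^D}\,(1-K_m(\xi))^D,\qquad A(\tilde f)=A(f)+\tau.$$
Lemma 3 and (13) therefore give
$$e^{-2\varepsilon j}(A(f)+\tau)^{-j}\ \le\ \frac{-L(f)}{\tilde\mu^{(m-1)D}}\ \le\ e^{\varepsilon j}(A(f)+\tau)^{-j}.$$
Two scores for the same classifier have profiles $f,f'$ with the same $\tilde\mu$. So $L(f)\le L(f')$ implies
$$A(f)+\tau\le e^{3\varepsilon}(A(f')+\tau)\le\rho\,(A(f')+\tau).$$
The loss thus solves Problem 3 with $\delta=(\rho-1)\tau$.

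For large $k$, the choice $\tau=C_\rho k^{-4}(\ln k)^{72}$ with a large enough $C_\rho$ makes the order at most $k$. For the finitely many remaining $k$, enlarge the constant in the theorem until its bound is at least 1. Then (1) holds trivially, since $A\le1$. ∎

## References

R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16, 1970.

V. Franc and D. Prusa. On discriminative learning of prediction uncertainty. *ICML*, 2019.

V. Franc, D. Prusa and V. Voracek. Optimal strategies for reject option classifiers. arXiv:2101.12523, 2021. Journal version: *JMLR*, 24, 2023.

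Y. Geifman, G. Uziel and R. El-Yaniv. Bias-reduced uncertainty estimation for deep neural classifiers. *ICLR*, 2019.

K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constructive Approximation*, 6, 1990.

J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.

P. Kar, H. Narasimhan and P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. *NIPS*, 2014.

D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

G. Luo, Y. Wu, S. Zhang, A. Deshwal and J. Sun. Aligning language models with selective prediction. arXiv:2607.03528, 2026.

H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1, 1985.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

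J. Traub et al. Overcoming common flaws in the evaluation of selective classification systems. *NeurIPS*, 2024. arXiv:2407.01032.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

H. Zhou, J. Van Landeghem, T. Popordanoska and M. B. Blaschko. A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators. *ICML*, 2025. arXiv:2410.15361.
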